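# The Dispersion of Strong Coordination of Actions over Noisy Channels Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes with unlimited common randomness use a discrete memoryless channel of capacity $C_W$ to produce $n$ pairs of actions whose law is within $\varepsilon$, in $L^1$ distance, of an i.i.d. target. To first order this takes $nI(U;V)/C_W$ channel uses. We prove that no algorithm can approximate the dispersion of this problem, or decide whether it is zero, even for targets and channels with strictly positive rational entries. From any Turing machine we construct such a pair with $I(U;V)=C_W$. If the machine halts, $n+O(1)$ channel uses give exact coordination. Otherwise there is $c>0$ such that $n+c\sqrt{n\ln(1/\varepsilon)}$ uses are necessary whenever $e^{-cn}\le\varepsilon\le c$.

## I. Introduction

Coordination asks which joint behaviors separated agents can produce with limited communication [1], [2]. In *strong coordination*, the law of the whole sequence of actions has to be close in $L^1$ distance to an i.i.d. target. For an error-free link the asymptotic limits are known [3].

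Over a noisy channel, one may coordinate the actions alone [4] or together with the channel signals [5]. Cervia, Oechtering and Skoglund [6] raised the fixed-length question and proposed, for signals and actions, an inner bound with a correction governed by a channel dispersion. They later studied a converse for the error-free link [7]. The aim of this line of work is an analogue of the normal approximation of channel coding [8], in which one computable number, the dispersion, gives the price of a finite blocklength.

We consider the noisy setting most favorable to such a result. Only the actions are coordinated and common randomness is unlimited, so the first-order limit is explicit. For worst-case inputs this is the channel interconversion problem. Its second-order term is known when the link is noiseless [9]. Oufkir and Berta [10] found it for channels of positive dispersion under non-signalling assistance. They left the common randomness case open, and showed that matching information variances is not a general criterion for the penalty to vanish in that case.

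We show that neither a computable formula nor a decidable criterion exists for all pairs. Unlike undecidability results for capacities of channels with memory [11] or of networks [12], this one concerns a memoryless point-to-point problem whose first-order answer is one channel use per action. The proof has two parts. We first show that zero dispersion forces an exact local version of the source–channel matching of Gastpar, Rimoldi and Vetterli [13]. We then build pairs for which this matching encodes the subgroup tests used to refute the Aldous–Lyons conjecture [14], [15].

Section II gives the notation, the model and the asymptotic limit. Section III states and proves the results.

## II. System model and background

### A. Preliminaries

Alphabets are finite, logarithms are natural, and $[n]=\{1,\dots,n\}$. Sequences are in bold. We write $\mathbf u_A$ for the restriction of $\mathbf u$ to $A$, and $\mathbf y_{\sim j}$ for $\mathbf y$ without coordinate $j$. Hamming distance is $d_H$, divergence is $\mathbb D$, and binary entropy is $h_2$. Besides Pinsker's inequality, we use the following standard facts.

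**Lemma 1.** Let $P$ be a law and $P'$ a product law on $\mathcal A^n$.

1. $\sum_i\mathbb D(P_i\|P'_i)\le\mathbb D(P\|P')$.
2. Some coupling of $P$ and $P'$ has $\mathbb E\,d_H\le\sqrt{n\mathbb D(P\|P')/2}$ [16].
3. If $\mathbb E\,d_H(\mathbf A,\mathbf B)=o(n)$, then $H(\mathbf A|\mathbf B)=o(n)$.

**Definition 1.** Let $h$ be a function of independent random variables. Its *noise sensitivity* $\mathrm{NS}_\rho(h)$ is the probability that its value changes when each variable is independently resampled with probability $\rho$. A *$k$-junta* is a function of at most $k$ of the variables.

### B. Point-to-point setting

We are given a target $\bar P_{UV}$ and a memoryless channel $W(y|x)$. The nodes share an arbitrary random variable $C$, independent of the source $\mathbf U\sim\bar P_U^{\otimes n}$. Local randomness can be included in $C$. In an $(n,m)$ code, the encoder sends $\mathbf X=f(\mathbf U,C)\in\mathcal X^m$. The decoder receives $\mathbf Y$ and selects $\mathbf V=g(\mathbf Y,C)\in\mathcal V^n$. The *error* of the code is
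$$\|P_{\mathbf{UV}}-\bar P_{UV}^{\otimes n}\|_1 .$$

We write $T=\bar P_{U|V}$ and $\bar I=I_{\bar P}(U;V)$, and $T^n,W^m$ for product channels. The capacity of $W$ is $C_W$, and $Q$ is its capacity-achieving output law, so that $\mathbb D(W(\cdot|x)\|Q)\le C_W$ for all $x$. The laws $W(\cdot|x)$ and $T(\cdot|v)$ are called *rows*.

The pair $(\bar P_{UV},W)$ is *regular* if all its entries are strictly positive, $\bar I$ and $C_W$ are positive, and neither $W$ nor $T$ has two equal rows.

### C. Asymptotic case

The infimum of the ratios $m/n$ that allow vanishing error is $\bar I/C_W$ [3], [4]. It is approached by sending the message of a channel synthesis code with a channel code.

## III. Non-asymptotic case

We adapt the operational definition of dispersion in [8].

**Definition 2.** Let $m^*(n,\varepsilon)$ be the least $m$ for which an $(n,m)$ code has error at most $\varepsilon$. The *coordination dispersion* is
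$$\mathsf V=\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac{\big[(m^*(n,\varepsilon)C_W-n\bar I)^+\big]^2}{2n\ln(1/\varepsilon)} .$$

The results below also hold with lower limits in this definition.

**Theorem 1.** There is an algorithm that maps each Turing machine to a regular pair $(\bar P_{UV},W)$, with rational entries and $\bar I=C_W$, such that the following hold.

(a) If the machine halts, some $(n_0,n_0)$ code has error zero, and $m^*(n,0)\le n+n_0$ for all $n$.

(b) If it does not halt, there is $c>0$ such that
$$m^*(n,\varepsilon)\ge n+c\sqrt{n\ln(1/\varepsilon)}\qquad\text{whenever } e^{-cn}\le\varepsilon\le c .$$

**Corollary 1.** No algorithm performs any one of the following tasks for all regular rational pairs:

1. decide whether $\mathsf V=0$;
2. approximate $\mathsf V$ to a given accuracy, or list rational numbers with supremum $\mathsf V$;
3. given a rational $\varepsilon\in(0,1)$, approximate $\limsup_n (m^*(n,\varepsilon)C_W-n\bar I)/\sqrt n$ to a given accuracy;
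4. decide whether some $(n,n)$ code has error zero, that is, whether $W^{\otimes n}$ includes $\bar P_{V|U}^{\otimes n}$ for some $n$ in Shannon's sense [17].

Part (b) rests on a necessary condition for zero dispersion that holds for every regular pair.

**Theorem 2 (Local matching).** Fix a regular pair. Suppose that, along a sequence $n\to\infty$, there are $(n,m)$ codes of error at most $\varepsilon_n\to0$, with
$$\ln(1/\varepsilon_n)=o(n),\qquad mC_W\le n\bar I+o\big(\sqrt{n\ln(1/\varepsilon_n)}\big).$$
Then, for large $n$ in the sequence, there exist:

- a length $m'=n\bar I/C_W+o(n)$;
- a map $\xi:\mathcal U^n\to\mathcal X^{m'}$ whose coordinates are $k_0$-juntas, where $k_0$ depends only on the pair;
- a Hamming ball $\mathcal B\subset\mathcal Y^{m'}$ of radius two, with center $\mathbf y^0$, and a map $\gamma:\mathcal B\to\mathcal V^n$.

The type of $\gamma(\mathbf y^0)$ tends to $\bar P_V$, and for every $\mathbf u$,
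$$\frac{Q^{m'}(\mathbf y)\,T^n(\mathbf u|\gamma(\mathbf y))}{W^{m'}(\mathbf y|\xi(\mathbf u))}\quad\text{is constant over }\mathbf y\in\mathcal B. \tag{1}$$

*Outline of the proof of Theorem 1.*

- A. We recall two results, on juntas and on subgroup tests.
- B. We prove Theorem 2.
- C. We build a target and a channel from a subgroup test.
- D. We turn a finite action that passes the test into an exact code.
- E. We turn (1) into a finite action that almost passes the test.

**Remark 1 (Worst-case inputs).** Theorem 1 and Corollary 1 also hold when the error is maximized over source sequences, as in [9], [10]. An exact code is exact for every input because $\bar P_U>0$, and the maximal error dominates the average one. For the pairs we construct, $\bar P_{V|U}$ has capacity $\bar I$ (Lemma 6), so the first-order ratio is again one.

**Remark 2 (Borrowed ideas).** Running a code on a channel perturbed at the central limit scale follows Kochman, Ordentlich and Polyanskiy [18]. The removal of a few coordinates in Section III-B3 is modeled on [19]. The four-cycle with one negative sign in Section III-D is the sign pattern of the CHSH inequality [20].

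### A. Preliminaries on juntas and subgroup tests

We use the following consequence of Bourgain's junta theorem.

**Theorem 3 ([21]; see also [22]).** For all $A,\eta>0$ and all sufficiently small $\rho>0$, there is $k$ with the following property. Every Boolean function of independent uniform bits with $\mathrm{NS}_\rho\le A\rho$ agrees with a $k$-junta with probability at least $1-\eta$.

**Lemma 2.** For strictly positive $T$, Theorem 3 also holds for $\mathcal X$-valued functions of independent variables whose laws are rows of $T$.

*Proof.* Generate each variable by its quantile function from the binary digits of a uniform number. Digit $t$ affects the variable with probability at most $2|\mathcal U|2^{-t}$. Resampling digits at rate $\rho$ therefore induces on each variable a reversible kernel with all eigenvalues at least $1-c\rho$, where $c$ depends only on $T$.

Expanding in the product eigenbasis shows that the digit sensitivity of an indicator at rate $\rho$ is at most its sensitivity to resampling variables at rate $c\rho$. Truncating the expansions changes these quantities arbitrarily little. Apply Theorem 3 to the indicator of each value of the function. Finally, a predictor based on some digits is no better than the best predictor based on the variables to which they belong. ∎

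A *subgroup test* consists of a finite set $\mathcal S$, a finite set $\mathcal K$ of nonidentity words in the free group on $\mathcal S$, and a family $\mathcal D$ of subsets of $\mathcal K$. In an action of this group on a nonempty finite set, a point $i$ is *accepted* if
$$\{w\in\mathcal K: w\cdot i=i\}\in\mathcal D .$$

**Theorem 4 ([14], [15]).** There is an algorithm that maps each Turing machine to a subgroup test and a rational $\delta\in(0,1)$ with the following property. If the machine halts, some finite action has all its points accepted. Otherwise, every finite action has at most a fraction $1-\delta$ of its points accepted.

This combines the reduction from tailored games to subgroup tests in [14] with the undecidability theorem of [15]. The tests there choose one of finitely many challenges at random. We have taken their conjunction, which preserves both conclusions. We may assume $\mathcal D\neq\emptyset$, since otherwise we can use $\mathcal K=\{s,s^2\}$ and $\mathcal D=\{\{s\}\}$, which accepts no point.

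### B. Proof of the local matching theorem

In this subsection $c$ denotes constants that depend only on the pair. Put $\varepsilon=\varepsilon_n$, $\Lambda=\ln(1/\varepsilon)$ and $\lambda=\min_{x,y}W(y|x)$. By adding idle channel uses, we may assume $mC_W\ge n\bar I$.

#### 1) A slightly noisier channel

Let $\theta=\sqrt{\lambda\Lambda/(2m)}$, which tends to zero, and let $W'=(1-\theta)W+\theta Q$.

**Lemma 3.** There is a deterministic code $(f,g)$ with the following properties when it is run over $W'$. Here $\pi_{\mathbf y}$ is the law of $\mathbf U$ given $\mathbf Y=\mathbf y$.

(i) The type of $\mathbf V$ tends to $\bar P_V$ in probability.

(ii) $D_n:=\mathbb E\,\mathbb D(\pi_{\mathbf Y}\|T^n(\cdot|\mathbf V))=o(n)$.

(iii) $\sum_j\mathbb E\|P_{Y_j|\mathbf Y_{\sim j}}-Q\|_1=o(n)$.

*Proof.* Start with the given code over $W$. By Hoeffding's inequality, the joint type of $(\mathbf U,\mathbf V)$ is entrywise within $\sqrt{\Lambda/n}$ of $\bar P_{UV}$, except with probability $O(\varepsilon)$. The likelihood ratio of $W'^m$ to $W^m$ has second moment at most $(1+\theta^2/\lambda)^m\le\varepsilon^{-1/2}$. By Cauchy–Schwarz, the exceptional probability over $W'$ is $O(\varepsilon^{1/4})$.

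Over $W$, Bayes' rule gives
$$\ln\frac{P(\mathbf Y|C)}{Q^m(\mathbf Y)}=\ln\frac{W^m(\mathbf Y|\mathbf X)}{Q^m(\mathbf Y)}-\ln\frac{T^n(\mathbf U|\mathbf V)}{\bar P_U^{\otimes n}(\mathbf U)}+\ln\frac{T^n(\mathbf U|\mathbf V)}{P(\mathbf U|\mathbf Y,C)} .$$
Put $\Gamma=\sqrt n\,\Lambda^{1/4}$. The following bounds on the three logarithms hold with probability $1-o(1)$.

- The first is at most $mC_W+\Gamma$, by Chebyshev's inequality given $\mathbf X$.
- The second is at least $n\bar I-\Gamma$, because the error vanishes.
- The third is at most $\Gamma$, because the ratio has mean one.

Hence, with probability $1-o(1)$,
$$\ln\frac{P(\mathbf Y|C)}{Q^m(\mathbf Y)}\le mC_W-n\bar I+3\Gamma=o(\theta n). \tag{2}$$
Fix a value of $C$ for which both (2) over $W$ and the type estimate over $W'$ hold with probability $1-o(1)$. This gives (i). It also gives (ii), since over $W'$
$$D_n=I(\mathbf U;\mathbf Y)-\mathbb E\ln\frac{T^n(\mathbf U|\mathbf V)}{\bar P_U^{\otimes n}(\mathbf U)}\le mC_W-n\bar I+o(n).$$

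For (iii), let $\tilde P$ be the output law over $W$ conditioned on (2). Then $\mathbb D(\tilde P\|Q^m)=o(\theta n)$. Under $\tilde P$, reveal each coordinate other than $j$ with probability $t$, and let $\Delta_j(t)$ be the mean divergence from $Q$ of the conditional law of coordinate $j$. By convexity, $\Delta_j$ is nondecreasing. The chain rule, in the order given by independent uniform times, yields
$$\mathbb D(\tilde P\|Q^m)=\int_0^1\sum_j\Delta_j(t)\,dt\ge\theta\sum_j\Delta_j(1-\theta).$$
Let $\tilde P'$ be obtained from $\tilde P$ by replacing each coordinate, with probability $\theta$, by a fresh sample of $Q$. Data processing gives
$$\sum_j\mathbb D(\tilde P'\|\tilde P'_{\sim j}\times Q)\le\sum_j\Delta_j(1-\theta)=o(n).$$
The output law over $W'$ is within $o(1)$ of $\tilde P'$ in $L^1$ distance. Pinsker's inequality now gives (iii). ∎

From now on, the code is the one of Lemma 3, run over $W'$. Since $W'\ge\lambda$, whenever $\mathbf y$ and $\mathbf y'$ differ in one coordinate we have
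$$\pi_{\mathbf y'}\le\lambda^{-2}\pi_{\mathbf y},\qquad\text{and also}\qquad P(y_j|\mathbf y_{\sim j})\ge\lambda. \tag{3}$$

#### 2) The encoder is local under the posterior

**Lemma 4.** For every $\eta>0$ there is $k$ with the following property. Let $E(\mathbf y)\subset[n]$ satisfy $\mathbb E|E(\mathbf Y)|=o(n)$. For large $n$ there are $k$-juntas $\varphi_j^{\mathbf y}$, using no coordinate in $E(\mathbf y)$, such that
$$\sum_j\mathbb P\{X_j\ne\varphi_j^{\mathbf Y}(\mathbf U)\}\le\eta n .$$

*Proof.* By Lemma 1, we can couple $\mathbf U$ with a sequence $\mathbf U'$ that has law $T^n(\cdot|\mathbf V)$ given $\mathbf Y$, so that $\mathbb E\,d_H(\mathbf U,\mathbf U')$, $H(\mathbf U|\mathbf U')$ and $H(\mathbf U'|\mathbf U)$ are all $o(n)$.

Let $R\subset[n]$ be a random set, conditionally independent of $(\mathbf U,\mathbf U')$ given $\mathbf Y$. Put $G=(\mathbf U,\mathbf U',R)$ and $G_0=(\mathbf U'_{R^c},R)$. The chain rule gives
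$$\sum_j\mathbb E\,\mathbb D\big(P_{Y_j|Y^{j-1}G}\,\|\,W'(\cdot|X_j)\big)=I(\mathbf Y;\mathbf U',R|\mathbf U)\le I(R;\mathbf Y)+o(n),$$
$$\sum_j\mathbb E\,\mathbb D\big(P_{Y_j|Y^{j-1}G}\,\|\,P_{Y_j|Y^{j-1}G_0}\big)=I(\mathbf Y;G|G_0)\le c\,\mathbb E|R|+o(n).$$
Let $\hat X_j^R$ index the row of $W'$ nearest to $P_{Y_j|Y^{j-1}G_0}$. The rows are uniformly separated, so Pinsker's inequality gives
$$\mathbb E\,d_H(\mathbf X,\hat{\mathbf X}^R)\le c\big(\mathbb E|R|+I(R;\mathbf Y)\big)+o(n).$$
For $R=\emptyset$ this estimator is a function $h^{\mathbf Y}(\mathbf U')$, at expected distance $o(n)$ from $\mathbf X$.

Let $\mathbf U''$ be $\mathbf U'$ with its coordinates in $R$ resampled from $T^n(\cdot|\mathbf V)$. Resampling preserves both the joint law with $(\mathbf Y,R)$ and the value of $\hat{\mathbf X}^R$. Hence
$$\mathbb E\,d_H\big(h^{\mathbf Y}(\mathbf U'),h^{\mathbf Y}(\mathbf U'')\big)\le c\big(\mathbb E|R|+I(R;\mathbf Y)\big)+o(n). \tag{4}$$

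First let $R$ contain each index with a fixed probability $\rho$, independently of everything else. By (4) and Markov's inequality, for large $n$ we have $\mathrm{NS}_\rho(h_j^{\mathbf y})\le c\rho/\eta$ outside a set of pairs $(j,\mathbf y)$ of probability $\eta$, with $j$ uniform. For small $\rho$, Lemma 2 gives $k$-juntas $\varphi_j^{\mathbf y}$ with
$$\mathbb E\,d_H\big(h^{\mathbf Y}(\mathbf U'),\varphi^{\mathbf Y}(\mathbf U')\big)\le c\eta n .$$

Next let $R$ consist of $E(\mathbf Y)$ and all coordinates used by more than $L$ of these juntas. Then $\mathbb E|R|\le km/L+o(n)$ and $I(R;\mathbf Y)\le nh_2(\mathbb E|R|/n)$. For a large fixed $L$, (4) gives $\mathbb E\,d_H(\mathbf X,\varphi^{\mathbf Y}(\mathbf U''))\le c\eta n$.

Given $\mathbf Y$, the resampled symbols are independent of $(\mathbf U,\mathbf U')$, so we can freeze them at their best values. The resulting juntas avoid $R$, and each coordinate is used at most $L$ times. Replacing $\mathbf U'$ by $\mathbf U$ therefore costs $L\cdot o(n)$. Rescaling $\eta$ completes the proof. ∎

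#### 3) Changing one channel output

Choose $k_n\to\infty$ and $\eta_n\to0$ with $k_nD_n/\eta_n=o(n)$. For each $\mathbf y$, build a set $E=E(\mathbf y)$ as follows, starting from $\emptyset$. As long as possible, add to $E$ a set $A\subset E^c$ with $|A|\le k_n$ such that, under $\pi_{\mathbf y}$, the law of $\mathbf U_A$ given $\mathbf U_E$ has mean divergence greater than $\eta_n$ from $\prod_{i\in A}T(\cdot|g_i(\mathbf y))$.

By the chain rule, there are at most $\mathbb D(\pi_{\mathbf y}\|T^n(\cdot|g(\mathbf y)))/\eta_n$ steps. Thus $\mathbb E|E(\mathbf Y)|=o(n)$. Uniformly in $\mathbf y$ and in sets $A\subset E^c$ of bounded size,
$$\Big\|\pi_{\mathbf y}(\mathbf u_A,\mathbf u_E)-\pi_{\mathbf y}(\mathbf u_E)\prod_{i\in A}T(u_i|g_i(\mathbf y))\Big\|_1=o(1). \tag{5}$$

**Lemma 5.** There is a constant $k_0$ such that, with probability $1-o(1)$ over a uniform $j$ and $\mathbf Y_{\sim j}$, the following holds. There are a set $N_j\subset[n]$ with $|N_j|\le k_0$ and a map $\xi_j:\mathcal U^{N_j}\to\mathcal X$ such that:

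(i) for every value of $y_j$, $N_j\cap E(\mathbf y)=\emptyset$ and $\pi_{\mathbf y}\{X_j\neq\xi_j(\mathbf U_{N_j})\}=o(1)$;

(ii) for each $i\in N_j$, $g_i(\mathbf y)$ is a nonconstant function of $y_j$;

(iii) for every $\mathbf u$, the ratio $Q(y_j)\prod_{i\in N_j}T(u_i|g_i(\mathbf y))\big/W(y_j|\xi_j(\mathbf u_{N_j}))$ does not depend on $y_j$.

*Proof.* Fix a small $\eta$ and apply Lemma 4. By (3), Lemma 3(iii) and Markov's inequality, the following hold with probability $1-c\sqrt\eta-o(1)$. The law of $Y_j$ given $\mathbf y_{\sim j}$ is within $\sqrt\eta$ of $Q$. Moreover, each of the $|\mathcal Y|$ juntas obtained by varying $y_j$ errs with probability at most $c\sqrt\eta$, under each of the corresponding posteriors.

Fix one value of $y_j$. Suppose that juntas on $M\subset E(\mathbf y)^c$ and on $M'$ both have error at most $e$ under $\pi_{\mathbf y}$. By (5), $\mathbf U_{M\setminus M'}$ is independent of $\mathbf U_{M'}$ up to $o(1)$. Freezing $\mathbf U_{M\setminus M'}$ at a suitable value gives a junta on $M\cap M'$ with error at most $3e+o(1)$. Iterating over the $|\mathcal Y|$ juntas, we obtain a junta $\varphi$ of error $c\sqrt\eta$ on a set $M$ that avoids $E(\mathbf y)$ for every value of $y_j$.

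By (5), the law of $(Y_j,\mathbf U_M)$ given $\mathbf y_{\sim j}$ is within $c\sqrt\eta$ of
$$P^*(y_j,\mathbf u_M)=Q(y_j)\prod_{i\in M}T(u_i|g_i(\mathbf y)).$$
Given $(\mathbf U,\mathbf y_{\sim j})$, the output $Y_j$ has law $W'(\cdot|X_j)$, and $W'\to W$. Therefore
$$\mathbb E_{P^*}\big\|P^*(\cdot|\mathbf U_M)-W(\cdot|\varphi(\mathbf U_M))\big\|_1\le c\sqrt\eta, \tag{6}$$
where $c$ does not depend on $|M|$.

Let $N_j$ be the set of $i\in M$ that satisfy (ii). Then $P^*(\cdot|\mathbf u_M)$ depends only on $\mathbf u_{N_j}$. Some two values of $y_j$ give different rows of $T$ in at least $|N_j|/|\mathcal Y|$ places. By the Bhattacharyya bound, $\mathbb E_{P^*}\min_{y_j}P^*(y_j|\mathbf U_M)$ is exponentially small in $|N_j|$. By (6), it is at least $\lambda/2$ for small $\eta$. Hence $|N_j|\le k_0$, with $k_0$ independent of $\eta$.

The law of $(Y_j,\mathbf U_{N_j})$ under $P^*$ thus belongs to a fixed finite family of strictly positive laws. For small $\eta$, (6) forces each $P^*(\cdot|\mathbf u_{N_j})$ to be exactly a row $W(\cdot|\xi_j(\mathbf u_{N_j}))$. It also forces $\xi_j=\varphi$, except with probability $c\sqrt\eta$. This proves (iii), and (i) follows by letting $\eta\to0$ slowly. ∎

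Call $j$ *good at* $\mathbf y$ if the conclusion of Lemma 5 holds, and fix a choice of $(N_j,\xi_j)$ that depends only on $\mathbf y_{\sim j}$.

#### 4) Changing two channel outputs

Let $j$ be good. By Lemma 5(iii), if $\mathbf y'$ differs from $\mathbf y$ only at $j$, then
$$\sum_{i\in N_j}\ln\frac{T(u_i|g_i(\mathbf y))}{T(u_i|g_i(\mathbf y'))}$$
is a function of $\xi_j(\mathbf u_{N_j})$. By (ii), any given summand is nonconstant for some choice of $y_j'$. Under a positive product law it is then correlated with the sum. There are finitely many cases, so there is $c_0>0$ with the following property. We call two variables *dependent* if their joint law is at $L^1$ distance at least $c_0$ from the product of its marginals.

(D) Suppose that, up to $o(1)$, $\mathbf U_{N_j}$ follows a product of rows of $T$ and $X_j=\xi_j(\mathbf U_{N_j})$. Then $U_i$ and $X_j$ are dependent for every $i\in N_j$.

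Let $Z$ list the inputs $X_j$ whose indices are not good at $\mathbf Y$. By Lemma 1,
$$\sum_iI(U_i;Z|\mathbf Y)\le D_n+H(Z|\mathbf Y)=o(n).$$
So the set $E'(\mathbf y)$ of indices $i$ for which $U_i$ and $Z$ are dependent under $\pi_{\mathbf y}$ has expected size $o(n)$.

Apply Lemma 4 to $E\cup E'$. If $j$ is good and $i\in N_j\cap E'(\mathbf y)$, then by (5) $U_i$ is independent, up to $o(1)$, of the resulting junta for $X_j$. By (D), that junta errs with probability at least $c_0/5$. As $\eta$ is arbitrary, the expected number of such $j$ is $o(n)$.

Call $j$ *stable* if it is good and $N_j\cap E'(\mathbf y)=\emptyset$ for every value of $y_j$. By (3) and Lemma 3(i), we can choose $\mathbf y^0$ at which $m-o(n)$ indices are stable and the type of $g(\mathbf y^0)$ tends to $\bar P_V$. Below, $N_j$ and $\xi_j$ refer to $\mathbf y^0$.

Take stable indices $j\ne j'$. Let $\mathbf y'$ differ from $\mathbf y^0$ only at $j'$, and let $\mathbf y''$ differ from $\mathbf y'$ only at $j$. Let $\mathbf v'$ equal $g(\mathbf y')$ on $N_{j'}$ and $g(\mathbf y^0)$ elsewhere. By Lemma 5(iii), passing from $(\mathbf y^0,g(\mathbf y^0))$ to $(\mathbf y',\mathbf v')$ preserves the ratio in (1), formed with the stable coordinates. If $N_j\cap N_{j'}=\emptyset$, the corresponding change for $j$ can be made at the same time.

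Suppose that $N_j\cap N_{j'}\ne\emptyset$. The law $\pi_{\mathbf y'}$ is proportional to $\pi_{\mathbf y^0}\,W'(y'_{j'}|X_{j'})/W'(y^0_{j'}|X_{j'})$. By (5) and Lemma 5, its marginal on $N_j\cup N_{j'}$ is within $o(1)$ of $\prod_iT(\cdot|v_i')$. By (3), we still have $X_j=\xi_j(\mathbf U_{N_j})$ up to $o(1)$. Thus (D) applies under $\pi_{\mathbf y'}$.

An index in $N_j\cap N_{j'}$ lies outside $E'(\mathbf y')$, because $j'$ is stable. So $X_j$ is not part of $Z$, which means that $j$ is good at $\mathbf y'$. At a good index, (5) and (D) identify $N_j$ as the set of all $i$ for which $U_i$ and $X_j$ are dependent. The set at $\mathbf y'$ therefore contains $N_j$. It contains nothing else, because by (5) any further coordinate would be almost independent of $\mathbf U_{N_j}$, and hence of $X_j$.

Every value of $\mathbf U_{N_j}$ has probability bounded below, so the map $\xi_j$ is also the same at $\mathbf y'$. By (5) and the distinctness of rows, $g(\mathbf y')=\mathbf v'$ on $N_j$. Lemma 5(iii) at $\mathbf y'$ now shows that replacing $\mathbf v'$ by $g(\mathbf y'')$ on $N_j$ preserves the ratio at $\mathbf y''$.

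Discard the unstable coordinates, and let $\gamma$ assign to each point of the ball an action sequence obtained in this way. This proves Theorem 2. ∎

### C. Construction of the target and the channel

Fix the test and the number $\delta$ of Theorem 4. Our symbols have two kinds of components. *Wires* will force each channel input to copy the data of particular source symbols. *Cells* will force these copies to fit together as a group action.

#### 1) The cell

Let $p_+$ and $p_-$ be the laws on $\{\pm1\}$ with $p_+(1)=5/6$ and $p_-(1)=1/3$. For $\chi,\sigma\in\{\pm1\}$ and $\omega\in\{\pm1\}^2$, put
$$\mu_\chi(\sigma,\omega)=p_\chi(\sigma)\,p_{-\sigma}(\omega_1)\,p_{-\sigma}(\omega_2).$$
For signs $b,a^1,a^2$ and pairs of signs $\alpha,\beta$, multiplied entrywise, define the kernel
$$K(b,\beta\,|\,a^1,a^2,\alpha)=\mu_{a^1a^2}(ba^1,\beta\alpha).$$
Its rows are distinct. For a fixed product $a^1a^2$, it is doubly stochastic between $(a^1,\alpha)$ and $(b,\beta)$. All rows have the same entropy, since
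$$H(\mu_+)=H(\mu_-)=\tfrac43H(p_+)+\tfrac53H(p_-).$$
Direct expansion gives, for a positive function $F$,
$$K(b,\beta|a^1,a^2,\alpha)=F(ba^1,\beta\alpha)\,e^{J_2ba^2+\nu a^1a^2}, \tag{7}$$
$$\tfrac14\sum_\alpha\ln K(b,\beta|a^1,a^2,\alpha)=\text{const}+J_1ba^1+J_2ba^2+\nu a^1a^2, \tag{8}$$
where $J_1=\frac14\ln\frac{32}5$, $J_2=\frac14\ln10$ and $\nu=\frac14\ln\frac58$. Note that $\nu\ne0$, and that $J_1,J_2$ are linearly independent over $\mathbb Q$.

#### 2) Wires, pools and modes

The *wires* are the words in a ball of the free group, centered at the identity $1$ and large enough to contain $\mathcal S$, $\mathcal K$ and $\mathcal S\mathcal K$. A *link* is a pair $(w,s)$ with $s\in\mathcal S$ such that $w$ and $sw$ are wires. Let $\mathcal L$ be the set of links. Put $B=2|\mathcal K|+1$, and choose an integer $H$ with $2|\mathcal L|/(H+1)<\delta$.

A *pool* is a tuple $(w,s,e,\pm)$ with $(w,s)\in\mathcal L$ and $e\in\mathbb Z_B$. Each pool has $H$ cells, numbered $1,\dots,H$. We denote cells by $\kappa$.

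A *coloring* is a map $\tau$ from the wires to $\mathbb Z_B$ such that
$$\{w\in\mathcal K:\tau(w)=\tau(1)\}\in\mathcal D .$$
Colorings exist because $\mathcal D\neq\emptyset$. Given a coloring, each pool has the following data.

| pool | home wire | partner wire | partner pool |
|---|---|---|---|
| $(w,s,e,+)$ | $w$ | $sw$ | $(w,s,e+\tau(w),-)$ |
| $(w,s,e,-)$ | $s$ | $1$ | $(w,s,e-\tau(1),+)$ |

A *mode* $\psi$ consists of a coloring and, for each cell $\kappa$, a sign $\varsigma_\kappa$ and a status. The status is either *plain*, or *crossed* to a specified cell of the partner pool. There is one restriction: in a $+$ pool with no crossed cell, all signs are equal. We number the modes $0,\dots,\Psi-1$.

A *data word* is a list $d=(a_\kappa,\alpha_\kappa)_\kappa$, with one sign and one pair of signs per cell. We number the data words $0,\dots,N-1$.

Choose a prime $p>2N\Psi$ and a primitive root $t$ modulo $p$. Choose distinct primes $q_{w,z}>5$, one for each wire $w$ and each $z\in\mathbb Z_p$. Let $\zeta_w$ be the law on $\mathbb Z_p$ with $\zeta_w(z)$ proportional to $q_{w,z}$.

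#### 3) The target

A source symbol is $u=(d,(r_w)_w)$, where $d$ is a data word and $r_w\in\mathbb Z_p$. An action of the decoder is
$$v=\big((\hat b^1_\kappa,\hat b^2_\kappa,\hat\beta_\kappa)_\kappa,\ (\hat z_w)_w\big),\qquad \hat z_w\in\mathbb Z_p .$$
We require each pool of $v$ to have a *level* $l\in\{0,\dots,H\}$. This means that $\hat b_\kappa^1\hat b_\kappa^2$ equals $+1$ on its first $l$ cells and $-1$ on the others. Let $\bar P_V$ be uniform on these actions, and set
$$T(u|v)=\prod_\kappa K(a_\kappa,\alpha_\kappa|\hat b^1_\kappa,\hat b^2_\kappa,\hat\beta_\kappa)\ \prod_w\zeta_w\big(r_w+t^{d}\hat z_w\big).$$
Under $\bar P_V$, the levels and the variables $\hat b^1_\kappa,\hat\beta_\kappa,\hat z_w$ are independent and uniform. It follows that $\bar P_U$ is uniform.

#### 4) The channel

An input is $x=(\psi,(d_w,\hat r_w)_w)$, where $\psi$ is a mode with coloring $\tau$, each $d_w$ is a data word, and $\hat r_w\in\mathbb Z_p$. We require
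$$d_w=d_1\quad\text{whenever } w\in\mathcal K\text{ and }\tau(w)=\tau(1). \tag{9}$$
For each cell $\kappa$, let $(\hat a_\kappa^1,\hat\alpha_\kappa)$ be entry $\kappa$ of the data word on its home wire. If $\kappa$ is plain, put $\hat a^2_\kappa=\varsigma_\kappa\hat a^1_\kappa$. If it is crossed to $\kappa'$, let $\hat a^2_\kappa$ be $\varsigma_\kappa$ times the sign $a_{\kappa'}$ of the data word on its partner wire.

An output is $y=((b_\kappa,\beta_\kappa)_\kappa,(z_w)_w)$, and
$$W(y|x)=\prod_\kappa K(b_\kappa,\beta_\kappa|\hat a^1_\kappa,\hat a^2_\kappa,\hat\alpha_\kappa)\ \prod_w\zeta_w\big(\hat r_w+t^{2N\psi+d_w}z_w\big).$$

**Lemma 6.** This pair is rational and regular, and $Q$ is uniform. Both $W$ and $\bar P_{V|U}$ have capacity $\bar I$.

*Proof.* Positivity and rationality are clear. Each $\zeta_w$ is injective, so the wire factors of a row of $W$ determine $x$. A row of $T$ determines the cell variables of $v$ through its marginal on $d$, and then determines the $\hat z_w$.

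We have $|\mathcal U|=|\mathcal Y|$, and every row of $T$ or $W$ has the same entropy $H_0<\ln|\mathcal Y|$. Thus $\bar I=\ln|\mathcal Y|-H_0\ge C_W$. Now take a mode with only plain cells, put the same uniform data word on all wires, and let the $\hat r_w$ be independent and uniform. The output is uniform, so equality holds and $Q$ is uniform.

Finally, double stochasticity gives $\mathbb D(\bar P_{V|U=u}\|\bar P_V)=\ln|\mathcal U|-H_0$ for every $u$. So the uniform input achieves the capacity of $\bar P_{V|U}$. ∎

### D. Exact coordination scheme

Suppose that the machine halts, and take an action on $[n_0]$ with all points accepted. The graph that joins $i$ to $w\cdot i\neq i$, for $w\in\mathcal K$, has degree less than $B$. Let $\mathrm{col}:[n_0]\to\mathbb Z_B$ give different values to adjacent points. We index both source symbols and channel uses by $[n_0]$.

#### 1) Common randomness

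Partition $\{0,\dots,H\}^2$ into *dominoes* $\{(l,l'),(l+1,l'-1)\}$ and singletons whose first coordinate is $0$ or $H$. This is possible because every antidiagonal is a path with such an endpoint.

Match pool $(w,s,e,+)$ of source symbol $i$ with pool $(w,s,e+\mathrm{col}(i),-)$ of source symbol $s\cdot i$. This is a bijection between the $+$ pools and the $-$ pools. Independently for each matched pair, the nodes draw a uniform sign $\varsigma$ and the piece of the partition that contains a uniform point.

#### 2) Encoder and decoder

On wire $w$, channel use $j$ carries the data word and the component $r_w$ of source symbol $w\cdot j$. Its coloring is $\tau_j(w)=\mathrm{col}(w\cdot j)$. This is a valid coloring because $j$ is accepted, and (9) holds.

We say that a channel cell *reads* a source cell through *port* $1$ or $2$ if its input $\hat a^1$ or $\hat a^2$, respectively, is a signed copy of the sign $a$ of that source cell. Through port $1$, each source pool is read by exactly one channel pool. By the table, the partner pool on its partner wire is precisely the matched source pool.

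The modes $\psi_j$ are completed as follows, for each matched pair.

- For a singleton $(l,l')$, all cells of the two channel pools are plain. Their signs follow the patterns of levels $l$ and $l'$. This is allowed because $l\in\{0,H\}$.
- For a domino, cell $l+1$ of the $+$ pool and cell $l'$ of the $-$ pool are crossed to each other, with signs $\varsigma$ and $-\varsigma$. The other cells are plain, with the signs common to the two points of the domino.

Every source cell is now read exactly once through each port. The decoder sets its $(\hat b^1,\hat\beta)$ to the output $(b,\beta)$ of the channel cell that reads it through port $1$. It sets $\hat b^2$ to $\varsigma_\kappa b_\kappa$, taken from the channel cell that reads it through port $2$. On wire $w$ of action $w\cdot j$, it sets $\hat z_w=t^{2N\psi_j}z_{j,w}$.

#### 3) Analysis

Fix the common randomness, and compare $T^{n_0}(\mathbf u|\mathbf v)$ with $W^{n_0}(\mathbf y|\mathbf x)$ using (7). The wire factors, the factors $F$ and the terms in $J_2$ agree one by one. A plain cell contributes $\nu\varsigma_\kappa$ to both exponents.

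Consider a crossed pair, with source signs $a,a'$ and output signs $b,b'$. It contributes $\nu(\varsigma aa'-\varsigma aa')=0$ on the channel side, and $\nu(-\varsigma bb'+\varsigma bb')=0$ on the source side. In particular, the two products $\hat b^1\hat b^2$ are opposite. The levels therefore form a point of the domino, and $\mathbf v\in\mathcal V^{n_0}$. We conclude that
$$T^{n_0}(\mathbf u|\mathbf v)=W^{n_0}(\mathbf y|\mathbf x)\qquad\text{for all }\mathbf u,\mathbf y .$$
The source is uniform and $|\mathcal U|=|\mathcal Y|$. Hence $\mathbf Y$ is uniform and independent of $C$, and $\mathbf U$ has law $T^{n_0}(\cdot|\mathbf V)$ given $(\mathbf Y,C)$.

For each value of $C$, the variables $(\hat b^1,\hat\beta,\hat z)$ are a bijective image of $\mathbf Y$. They are thus uniform and independent of $C$. Given these variables and the pieces, the signs $\varsigma$ select independent uniform points of the dominoes. So the levels are uniform, independent, and independent of $(\hat b^1,\hat\beta,\hat z)$.

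This shows that $\mathbf V\sim\bar P_V^{\otimes n_0}$, and the error is zero. Repeating the code, with the last block padded by dummy source symbols, proves Theorem 1(a). ∎

### E. Analysis of codes with small back-off

Suppose that the bound in Theorem 1(b) fails for every $c>0$. Letting $c\to0$ gives a sequence of codes to which Theorem 2 applies. Write $m=n+o(n)$ for its length $m'$. Since $Q$ is uniform, for every $\mathbf u$,
$$\ln T^n(\mathbf u|\gamma(\mathbf y))-\ln W^m(\mathbf y|\xi(\mathbf u))\quad\text{is constant over }\mathbf y\in\mathcal B. \tag{10}$$
We show that the machine halts.

#### 1) Each wire copies one source symbol

Fix $j$ and $w$. Starting from $\mathbf y^0$, increase $z_{j,w}$ from $z$ to $z+1$. Let $A$ be the set of positions $i$ at which the component $\hat z_w$ of $\gamma$ changes, say from $\hat z_i$ to $\hat z_i'$. Write $d_i,r_i$ for the data word and the component $r_w$ of $u_i$. Write $\psi,d_w,\hat r_w$ for the components of $\xi_j(\mathbf u)$, and put $\hat t=t^{2N\psi+d_w}$.

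The cell factors involve only the primes $2,3,5$, and the normalizations of the wire factors cancel in ratios. Comparing the primes $q_{w,\cdot}$ in (10) gives, for all $\mathbf u$,
$$\prod_{i\in A}\frac{q_{w,\,r_i+t^{d_i}\hat z'_i}}{q_{w,\,r_i+t^{d_i}\hat z_i}}=\frac{q_{w,\,\hat r_w+\hat t(z+1)}}{q_{w,\,\hat r_w+\hat tz}} .$$
The right side is a ratio of two distinct primes, so $A\ne\emptyset$. Choose the $r_i$ so that every numerator on the left is $q_{w,0}$. That prime then has exponent $|A|$, so $A$ has a single element $i$, which we denote by $\iota_w(j)$.

For general $\mathbf u$, equate the indices of the numerators and those of the denominators, and subtract. This gives
$$t^{2N\psi+d_w}=t^{d_i}(\hat z_i'-\hat z_i).$$
Thus $2N\psi+d_w-d_i$ is constant modulo $p-1$. As $d_i$ varies, $2N\psi+d_w$ runs through $N$ consecutive residues. Its possible values form blocks of length $N$ separated by gaps, so it fills a single block.

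Hence the mode of $\xi_j(\mathbf u)$ does not depend on $\mathbf u$, and wire $w$ carries the data word of source symbol $\iota_w(j)$. Let $\tau_j$ be the coloring of this mode. As in Section III-D, each channel cell now reads a definite source cell through each port.

#### 2) No source cell is read twice through the same port

From now on, vary only the signs $b_{j,\kappa}$, within $\mathcal B$. Fix a source cell with sign $a$, and let $\hat b^1(\mathbf y),\hat b^2(\mathbf y)$ be the corresponding entries of $\gamma(\mathbf y)$.

For $r=1,2$, let $A^r_{j,\kappa}$ be the average of $a\,\hat a^r_{j,\kappa}$ over uniform $\mathbf u$. It is $\pm1$ if channel cell $(j,\kappa)$ reads our source cell through port $r$, and $0$ otherwise.

Multiply (10) by $a$ and average over uniform $\mathbf u$. The source wire terms vanish after averaging over the $r_w$, and the channel wire terms do not vary. By (8),
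$$\sum_{r=1}^2J_r\Big(\hat b^r(\mathbf y)-\sum_{j,\kappa}A^r_{j,\kappa}b_{j,\kappa}\Big)$$
is constant. Both brackets are integers and $J_1/J_2$ is irrational, so each bracket is constant.

Any two of the signs $b_{j,\kappa}$ can be varied freely in $\mathcal B$, while $\hat b^r\in\{\pm1\}$. Hence at most one channel cell reads a given source cell through port $r$. If $(j,\kappa)$ does, then
$$\hat b^r=A^r_{j,\kappa}\,b_{j,\kappa}. \tag{11}$$
If none does, then $\hat b^r$ is constant.

In particular, $\iota_w$ is injective for every home wire $w$. These wires include $1$, all $s\in\mathcal S$, and the first entry of every link. The image of each such $\iota_w$ misses $n-m=o(n)$ points.

#### 3) Crossed cells come in pairs

Average (10) over uniform $\mathbf u$ without a weight. The inputs $\hat a^r_{j,\kappa}$ have mean zero and $\nu\neq0$, so (8) shows that
$$\sum_{\text{source cells}}\hat b^1(\mathbf y)\,\hat b^2(\mathbf y)\quad\text{is constant.} \tag{12}$$
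By (11), this sum is a polynomial of degree at most two in the $b_{j,\kappa}$. Since $\mathcal B$ has radius two, every product of two distinct signs has coefficient zero.

Fix a link $(w,s)$. Say that $j$ *fails* on this link in either of two cases.

- Pool $(w,s,0,+)$ of $j$ has no crossed cell. Its signs are then equal, so by (11) the same pool of $\gamma(\mathbf y^0)$ at position $\iota_w(j)$ has level $0$ or $H$. The map $\iota_w$ is injective and the type of $\gamma(\mathbf y^0)$ tends to $\bar P_V$. So there are at most $2n/(H+1)+o(n)$ such $j$.
- That pool has a crossed cell, but $\iota_{sw}(j)$ is outside the image of $\iota_s$. The source symbols outside this image contain $o(n)$ cells, each read at most once through port $2$. So there are $o(n)$ such $j$.

Suppose that $j$ does not fail. Some cell $\kappa$ of its pool $(w,s,0,+)$ is crossed to a cell $\kappa'$ of pool $(w,s,\tau_j(w),-)$, and $\iota_{sw}(j)=\iota_s(j')$ for some $j'$. The source cell $(\iota_{sw}(j),\kappa')$ is read by $(j',\kappa')$ through port $1$ and by $(j,\kappa)$ through port $2$. It contributes $\pm b_{j,\kappa}b_{j',\kappa'}$ to (12).

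The only source cell that can cancel this term is $(\iota_w(j),\kappa)$, which $(j,\kappa)$ reads through port $1$. So $(j',\kappa')$ must read it through port $2$. Since $\kappa'\neq\kappa$, the cell $(j',\kappa')$ is crossed. Its partner wire is $1$, and its partner pool is $(w,s,\tau_j(w)-\tau_{j'}(1),+)$. Therefore
$$\iota_1(j')=\iota_w(j),\qquad \iota_s(j')=\iota_{sw}(j),\qquad\tau_{j'}(1)=\tau_j(w). \tag{13}$$

#### 4) Recovering an action

For each $s\in\mathcal S$, extend the injection $\iota_1(j)\mapsto\iota_s(j)$ to a permutation of $[n]$. This defines an action of the free group.

Let $j$ fail on no link, and put $i=\iota_1(j)$. By (13), $\iota_{sw}(j)=s\cdot\iota_w(j)$ for every link. The links connect all wires, so $\iota_w(j)=w\cdot i$ for every wire $w$.

Take $w\in\mathcal K$. If $w\cdot i=i$, then (13) for a link $(w,s)$ gives $j'=j$, and hence $\tau_j(w)=\tau_j(1)$. Conversely, suppose that $\tau_j(w)=\tau_j(1)$. By (9), source symbols $w\cdot i$ and $i$ have the same data word for every $\mathbf u$, so $w\cdot i=i$. Since $\tau_j$ is a coloring, $i$ is accepted.

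The fraction of accepted points is therefore at least
$$1-\frac{2|\mathcal L|}{H+1}-o(1),$$
which exceeds $1-\delta$ for large $n$. By Theorem 4, the machine halts. This proves Theorem 1(b). ∎

*Proof of Corollary 1.* If the machine halts, then $\mathsf V=0$, the coefficient in task 3 is at most zero for every $\varepsilon$, and an exact $(n,n)$ code exists. If it does not halt, then $\mathsf V\ge c^2C_W^2/2$ and the coefficient is positive for all small $\varepsilon$. In that case no exact $(n,n)$ code exists, since repeating it would contradict (b).

Algorithms for tasks 1 or 4 would thus decide the halting problem. An algorithm for task 2, or one for task 3 run over all rational $\varepsilon$ and all accuracies, would eventually certify positivity exactly when the machine does not halt. The non-halting machines would then be recursively enumerable, which is false. ∎

**Remark 3 (Scope).** Task 2 shows that no effectively enumerable family of computable converse bounds gives the dispersion of all regular rational pairs. This does not exclude formulas for restricted classes. Our pairs are specially matched, their alphabets grow with the machine, and the constant $c$ depends on the machine. We do not claim uncomputability at a single error level fixed in advance, nor for the problem of [5], [6] in which the signals are coordinated too.
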